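# Guaranteed-performance consensus under nondecreasing weights: a sharp threshold between bounded and exponential cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive consensus protocols let the interaction weights increase. This paper determines when that property alone guarantees a quadratic cost, for identical linear agents on undirected graphs with the Riccati gain of Xi, Yang, Liu and Zheng. Take the worst normalized cost over all nondecreasing weights whose initial algebraic connectivity is at least $a>0$. There are thresholds $a_0\le a_*\le\gamma/2$, where $\gamma$ is the translation factor. The cost of $N$ agents is infinite for $a\le a_0$, equals $e^{\Theta(N)}$ for $a_0<a<a_*$, and is bounded independently of $N$ for $a>a_*$. The threshold $a_*$ is characterized by Lyapunov functions built from translated Laplacians. For single-input agents the exponential regime is empty. For an explicit two-input agent, every connected network with constant weights reaches consensus, yet doubling the leader weights one at a time costs at least a constant times $4^N$. With more inputs, $a_0$ can be zero while $a_*$ is arbitrarily close to $\gamma/2$.

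## 1. Introduction

Adaptive weights allow a multiagent system to reach consensus without knowing its Laplacian eigenvalues [3]. Xi, Yang, Liu and Zheng [1] added a quadratic cost over all pairs of agents. One of the problems they posed is to find a guaranteed cost when the weights may increase monotonically. Their bound, like its extension to switching topologies [2], concerns one adaptation law and contains an integral along the future trajectory. Their Riccati inequality gives a bound without that integral when the algebraic connectivity is at least $\gamma/2$.

Several related facts are known. Constant weights can destabilize large high-order networks [4]. Periodic weights can prevent second-order consensus [5], and fluctuating degrees can make averaging exponentially slow [6]. For a feedback loop with one scalar gain, multiplier theory gives stability under one-sided bounds on the variation of the gain [7, 8]. These results leave three questions open:

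1. When do nondecreasing weights admit a cost bound that is known in advance and independent of the adaptation law and the network size?
2. How large is the cost otherwise?
3. Can the connectivity requirement $\gamma/2$ be lowered?

This paper answers these questions, apart from one critical value of the connectivity. It has three new features. Firstly, it proves a converse theorem: below the threshold of a sufficient Lyapunov condition, there are graphs with nondecreasing edge weights whose cost is exponential in $N$. Secondly, for single-input agents, stability under constant weights is enough for a size-independent bound. This extends the scalar-gain theory to noncommuting Laplacians. Thirdly, that conclusion fails for two inputs, and $\gamma/2$ cannot be lowered by any constant factor for general agents. The lower bounds are worst cases over nondecreasing weights. They are not claims about the particular law in [1].

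Section 2 treats leaderless systems and Section 3 treats leader-follower systems. Section 4 gives examples, and Section 5 concludes.

*Notations:* $L_N=I_N-\mathbf 1\mathbf 1^T/N$. Inequalities between symmetric matrices are in the semidefinite order. $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $X^+$ is the pseudoinverse.

## 2. Leaderless guaranteed-performance consensus

### 2.1. Problem description for leaderless cases

Consider $N\ge2$ agents with states in $\mathbb R^d$:
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=K\sum_k w_{ik}(t)(x_k-x_i).\tag{1}$$
The weights $w_{ik}=w_{ki}:[0,\infty)\to[0,\infty)$ are arbitrary nondecreasing functions. Their Laplacian is $L(t)$, and $\lambda_2$ denotes its second smallest eigenvalue. As in [1], the cost is
$$J=\frac1N\sum_{i,k}\int_0^\infty(x_k-x_i)^TQ(x_k-x_i)\,dt,\qquad Q>0,$$
and the gain is $K=B^TP$, where $P>0$, $\gamma>0$ and
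$$PA+A^TP-\gamma PBB^TP+2Q\le0.\tag{2}$$

For $a>0$, let $\mathcal J_N(a)$ be the supremum of $J$ over all such weights with $\lambda_2(L(0))\ge a$ and all initial states with $x^T(0)(L_N\otimes P)x(0)\le1$. Put $A_\lambda=A-\lambda BK$ and
$$a_0=\sup\big(\{0\}\cup\{\lambda>0:A_\lambda\text{ is not Hurwitz}\}\big).$$

**Definition 1.** A *certificate on* $[a,\infty)$ is a function
$$W(\lambda)=W_\infty+\int\frac{\Sigma(dz)}{\lambda+z}\tag{3}$$
such that $W(\lambda)A_\lambda+A_\lambda^TW(\lambda)+2Q\le0$ for all $\lambda\ge a$. Here $W_\infty\ge0$, $\Sigma$ is a positive semidefinite matrix measure supported in a closed subset of $(-a,\infty)$, and the integral converges. Let $a_*$ be the infimum of the $a>0$ for which a certificate exists.

Each $z$ translates the nonzero Laplacian eigenvalues. A certificate makes $A_\lambda$ Hurwitz, and $W\equiv P$ is a certificate on $[\gamma/2,\infty)$. Hence $a_0\le a_*\le\gamma/2$. By scaling, a certificate exists as soon as some function (3) satisfies $WA_\lambda+A_\lambda^TW\le-\varepsilon I$ on $[a,\infty)$ with $\varepsilon>0$.

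### 2.2. The threshold for leaderless cases

Replace $x_i$ by $P^{1/2}x_i$. Then $P=I$, and $F=BK$ satisfies
$$F=F^T\ge0,\qquad A+A^T-\gamma F<0.\tag{4}$$
Stack the $x_i^T$ as rows and restrict to $\mathbf 1^\perp$. The dynamics become
$$\dot X=XA^T-L(t)XF,\qquad X\in\mathbb R^{n\times d},\tag{5}$$
where $n=N-1$, $L(t)\ge aI$ is nondecreasing, and $J=2\int_0^\infty\operatorname{tr}(XQX^T)\,dt$. We also use (5) for symmetric matrices $L(t)$ that do not come from graphs.

Let $\Pi_\lambda$ be the eigenprojections of $L$. Define the *distribution* of $(L,X)$, and its pairing with a function $W$, by
$$\mu_{L,X}(\lambda)=X^T\Pi_\lambda X,\qquad\langle W,\mu\rangle=\sum_\lambda\operatorname{tr}\big(W(\lambda)\mu(\lambda)\big).$$
Distributions are compared pointwise. While $L$ is constant, $\dot\mu=\mathcal A\mu$, where $(\mathcal A\mu)(\lambda)=A_\lambda\mu(\lambda)+\mu(\lambda)A_\lambda^T$.

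**Theorem 1.** *Assume (2).*

*(a) If $W$ is a certificate on $[a,\infty)$ and $\lambda_2(L(0))\ge a$, then (1) reaches consensus and*
$$J\le\langle W,\mu_{L(0),X(0)}\rangle\le x^T(0)\big(L_N\otimes W(a)\big)x(0).$$
*In particular, $\sup_N\mathcal J_N(a)<\infty$ for $a>a_*$.*

*(b) If $a_0<a<a_*$, there are $c_1,c_2>0$ such that $e^{c_1N}\le\mathcal J_N(a)\le e^{c_2N}$ for all large $N$.*

*(c) If $0<a\le a_0$, then $\mathcal J_N(a)=\infty$.*

The main part is the lower bound in (b). Lemma 2 shows that, when no certificate exists, some increase of a symmetric matrix amplifies a distribution. Lemmas 3 and 4 turn this increase into a chain of graphs. Lemma 1 supplies an auxiliary Lyapunov function.

**Lemma 1.** *Assume (4), $a>a_0$ and $b<a$. There are finitely many $r_j\in(b,a)$, symmetric matrices $R_j$ and $\varepsilon>0$ such that $R(\lambda)=I+\sum_jR_j/(\lambda-r_j)$ satisfies*
$$R(\lambda)\ge\varepsilon I,\qquad R(\lambda)A_\lambda+A_\lambda^TR(\lambda)\le-\varepsilon I\qquad(\lambda\ge a).$$

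**Proof.** Let $H(\lambda)$ solve $HA_\lambda+A_\lambda^TH=-I$. Take a continuous $\chi$ with values in $[0,1]$, equal to $1$ for $\lambda\le\gamma/2$ and to $0$ for $\lambda\ge\gamma$. By (4), $\tilde R=\chi H+(1-\chi)I$ satisfies both inequalities for some $\varepsilon$.

Fix $r\in(b,a)$ and put $s=1/(\lambda-r)$. The function $(\tilde R-I)/s$ extends continuously to $[0,1/(a-r)]$. So for any $\eta>0$ there is a symmetric matrix polynomial $\pi$ with $\|\tilde R-I-s\pi(s)\|\le\eta s$. In $s\pi(s)$, replace each $s^k$ by $\prod_{j\le k}(\lambda-r_j)^{-1}$, with distinct $r_j$ so close to $r$ that the error stays below $2\eta s$. Since $s\|A_\lambda\|$ is bounded, both inequalities hold with $\varepsilon/2$ when $\eta$ is small. Partial fractions give the stated form. ∎

An *amplifier above* $b$ consists of symmetric matrices $bI\le L_-\le L_+$, a state $X_0$, and numbers $h>0$, $\kappa>1$, with two properties:

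- The distribution $\nu=\mu_{L_-,X_0}$ is positive definite at some point.
- The solution of (5) from $X_0$ with $L\equiv L_+$ satisfies $\mu_{L_+,X(h)}\ge\kappa\nu$.

**Lemma 2.** *Assume (4) and $b>a_0$. Suppose that no restriction of $(A,F)$ to a nonzero common invariant subspace has an amplifier above $b$. Then a certificate exists on $[a,\infty)$ for every $a>b$.*

**Proof.** We use induction on $d$. There is nothing to prove for $d=0$.

*Step 1: separation.* Fix a finite nonempty set $S\subset(b,\infty)$. A *move* is a pair
$$(\mu,\mu')=(\mu_{L,X},\ \mu_{L',X}|_S),$$
where $bI\le L\le L'$ have any size and $\mu_{L,X}$ is supported in $S$. Direct sums and scaling show that the moves form a convex cone. Every pair $(\sigma,\sigma)$ with $\sigma\ge0$ on $S$ is a move: take $L=L'=\bigoplus_{\lambda\in S}\lambda I_d$ and stack the matrices $\sigma(\lambda)^{1/2}$.

Consider the convex cone
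$$\mathcal K=\{\mathcal A\nu+\mu'-\mu-\sigma:\ \nu,\sigma\ge0,\ (\mu,\mu')\text{ a move}\}$$
of symmetric matrix functions on $S$. Suppose it is the whole space. Then $\mathcal A\nu+\mu'-\mu>0$ on $S$ for some move and some $\nu\ge0$. After a perturbation we may assume $\nu>0$ on $S$.

For small $h$, the sum of $h(\mu,\mu')$ and $(\nu-h\mu,\nu-h\mu)$ is a move starting at $\nu$. Make this move and wait for time $h$. The distribution on $S$ becomes
$$e^{h\mathcal A}\big(\nu+h(\mu'-\mu)\big)=\nu+h(\mathcal A\nu+\mu'-\mu)+O(h^2).$$
For small $h$ this is at least $\kappa\nu$ with $\kappa>1$. That is an amplifier, contrary to the hypothesis.

Hence some nonzero $U_S$ satisfies $\langle U_S,\cdot\rangle\le0$ on $\mathcal K$. This means
$$U_S\ge0,\qquad U_SA_\lambda+A_\lambda^TU_S\le0,\qquad\langle U_S,\mu'\rangle\le\langle U_S,\mu\rangle\ \text{ for all moves}.\tag{6}$$

*Step 2: passage to the interval.* Let $\lambda<\lambda'$ lie in $S$. Moves of size one give $U_S(\lambda')\le U_S(\lambda)$. For a reverse inequality, take
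$$L=\operatorname{diag}(b,\lambda'),\quad L'=L+vv^T,\quad v=\big(\sqrt{2(\lambda-b)},\sqrt{\lambda'-\lambda}\big)^T,\quad X=(0,1)^T\xi^T.$$
Since $v^T(L-\lambda I)^{-1}v=-1$, the vector $(L-\lambda I)^{-1}v$ is an eigenvector of $L'$ with eigenvalue $\lambda$. Its second entry is nonzero. Therefore
$$\theta U_S(\lambda)\le U_S(\lambda')\le U_S(\lambda),\tag{7}$$
where $\theta=\theta(\lambda,\lambda')>0$ does not depend on $S$.

For sets $S$ containing $b+1$, (7) allows the normalization $\operatorname{tr}U_S(b+1)=1$. It then bounds each $U_S(\lambda)$ uniformly in $S$. Extend $U_S$ by zero and order the sets by inclusion. By Tychonoff's theorem there is a pointwise cluster point $U\ne0$ on $(b,\infty)$. It satisfies (7) and the first two inequalities in (6). Taking $X=y\xi^T$ in the third shows that each $f=\xi^TU\xi$ satisfies $f(L')\le f(L)$ whenever $bI<L\le L'$.

Loewner's theorem states that a nonnegative function with this property in all sizes has a unique representation
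$$f(\lambda)=f_\infty+\int_{[-b,\infty)}\frac{m(dz)}{\lambda+z},\qquad f_\infty\ge0,\quad m\ge0.$$
(Apply [9] to $t\mapsto f(b+1/t)$. Real symmetric matrices suffice, since Hermitian matrices embed in real ones of twice the size.) By polarization and uniqueness,
$$U(\lambda)=U_\infty+\int_{[-b,\infty)}\frac{\Sigma(dz)}{\lambda+z}$$
with $U_\infty$ and $\Sigma$ positive semidefinite.

*Step 3: strictness.* By (7), $\mathcal N=\ker U(\lambda)$ is a proper subspace independent of $\lambda$. If $\xi\in\mathcal N$, the semidefinite form $UA_\lambda+A_\lambda^TU$ vanishes at $\xi$, so $UA_\lambda\xi=0$. Thus $\mathcal N$ is invariant under $A$ and $F$.

On $\mathcal N\oplus\mathcal N^\perp$, the matrix $F$ is block diagonal and $A$ is block upper triangular, with corner $A_{12}$. Both diagonal pairs satisfy (4) and are Hurwitz for $\lambda>a_0$. By induction, the first has a certificate $W_1$.

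On the second block, $U$ is positive definite. For $r\in(b,a)$, partial fractions give
$$\frac{\lambda-b}{\lambda-r}U(\lambda)=U_\infty+\frac{(r-b)U(r)}{\lambda-r}+\int\frac{z+b}{z+r}\,\frac{\Sigma(dz)}{\lambda+z}.$$
Take $R$ from Lemma 1 for this block, and put
$$W_2(\lambda)=R(\lambda)+t\sum_j\frac{\lambda-b}{\lambda-r_j}U(\lambda).$$
For large $t$, all residues at the $r_j$ are positive definite, so $W_2$ has the form (3). It keeps the strict Lyapunov inequality of $R$.

Finally, $W_1(\lambda)A_{12}$ is bounded on $[a,\infty)$. So $\operatorname{diag}(W_1,t'W_2)$ satisfies a uniformly strict Lyapunov inequality when $t'$ is large. ∎

An amplifier uses arbitrary semidefinite increments. The next lemma imitates them by edge weights.

**Lemma 3.** *Let finitely many unit vectors $v_l\in\mathbb R^n$ and $\eta>0$ be given. There are $M$, Laplacians $\Gamma_l$ of matchings on $M$ vertices, and $E\in\mathbb R^{M\times n}$ with rows of norm at most $\sqrt{2n/M}$, such that*
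$$E^TE=I,\qquad E^T\mathbf 1=0,\qquad\|\Gamma_lE-2Ev_lv_l^T\|\le\eta.$$

**Proof.** Sample $p_1,\dots,p_M$ independently and uniformly from the sphere of radius $\sqrt n$. Let $\tilde E$ have rows $p_i^T/\sqrt M$.

For each $l$, divide the hemisphere $v_l^Tp>0$ into finitely many Borel cells of diameter at most $\eta/2$. Match as many points as possible between each cell and its image under the reflection $I-2v_lv_l^T$. The two cells have equal measure, so the unmatched fraction tends to zero almost surely as $M\to\infty$. Hence
$$\|\Gamma_l\tilde E-2\tilde Ev_lv_l^T\|_F^2\le\eta^2/4+o(1).$$
Also $\tilde E^T\tilde E\to I$, and the sample mean tends to zero. Put $\hat E=L_M\tilde E$ and $E=\hat E(\hat E^T\hat E)^{-1/2}$. Then $\|E-\tilde E\|\to0$, and all rows of $E$ have norm $(1+o(1))\sqrt{n/M}$. ∎

**Lemma 4.** *If $(A,F)$ has an amplifier above $b$ and $a_0<a<b$, then $\mathcal J_N(a)\ge e^{c_1N}$ for some $c_1>0$ and all large $N$.*

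**Proof.** We build a group of agents that amplifies its state and passes it to a fresh group. Let $n_0$ be the size of $L_\pm$.

*Step 1: repeated amplification.* Suppose $\mu_{L,X}\ge\beta\nu$. We claim that $(L\oplus L_-,X\oplus0)$ has an orthogonal direct summand equivalent to $(L_-,\sqrt\beta X_0)$.

Let $Y$ and $Y_0$ be the components of $X$ and $X_0$ at one eigenvalue. The matrix $Y^TY-\beta Y_0^TY_0\ge0$ has rank at most that of $Y$. It therefore equals $Y'^TY'$ for some $Y'$ of the same size as $Y$. The stacked matrices $(Y;0)$ and $(Y';\sqrt\beta Y_0)$ have equal Gram matrices, so they differ by an orthogonal map. This proves the claim.

Now let $Z\in\mathbb R^{d\times d}$ satisfy $Z^TZ\ge\alpha X_0^TX_0$. Start from $(Z;0)$ in dimension $n=d+(k+1)n_0$. By the same Gram argument, the state in the first $d+n_0$ coordinates is $(Z';\sqrt\alpha X_0)$ in a suitable orthonormal basis. Use the matrix $bI_d\oplus L_-$ in that basis, and put $k$ idle copies of $L_-$ on the other coordinates.

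Repeat the following $k$ times. Raise $L_-$ to $L_+$ on the current summand, wait for time $h$, and use one idle copy to split off a new summand. This defines a nondecreasing step function $L(t)\ge bI$. At time $kh$ there is a summand $(L_-,\sqrt{\alpha\kappa^k}X_0)$.

*Step 2: transfer.* The pair $(A,F)$ is controllable. Otherwise $A^T\xi=s\xi$ and $F\xi=0$ for some complex $\xi\ne0$, and $\operatorname{Re}s<0$ because $A_a$ is Hurwitz. Then $\|X\xi\|$ decreases along (5). This contradicts $X(h)^TX(h)\ge\kappa X_0^TX_0>0$.

On $[0,1]$, with $Z\in\mathbb R^{d\times d}$ and $C(t)\in\mathbb R^{d\times n_0}$, consider
$$\begin{aligned}\dot X&=XA^T-(L_-+\tau(t)I)XF-\epsilon C(t)^TZF,&X(0)&=X_0,\\ \dot Z&=ZA^T-(a+\tau(t))ZF-\epsilon C(t)XF,&Z(0)&=0.\end{aligned}\tag{8}$$
For $\tau=0$,
$$\partial_\epsilon Z(1)\big|_{\epsilon=0}=-\int_0^1C(t)X(t)Fe^{A_a^T(1-t)}dt,$$
where $X(t)$ is the uncoupled solution. This solution has full column rank, because $\nu$ is positive definite at some point. The choice $C(t)=-e^{A_a(1-t)}FX(t)^+$ makes the derivative a controllability Gramian, which is invertible.

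Replace $C$ by a step function that keeps the derivative invertible, and set $C=0$ outside $[0,1)$. Its jumps $C_1,\dots,C_r$ sum to zero. Let $\tau$ rise from zero by $\tau_0$ at each of these jumps, and put $\delta=r\tau_0$. Fix $\tau_0>0$ so small that $a+\delta\le b$ and the derivative remains invertible. Then there is $c_0>0$ such that $Z_\epsilon:=Z(1)$ satisfies
$$Z_\epsilon^TZ_\epsilon\ge c_0\epsilon^2X_0^TX_0$$
for all small $\epsilon$.

Choose $\epsilon=\tau_0/(2n\max_j\|C_j\|)$, where $n=d+(k+1)n_0$. Since $n$ is linear in $k$, we can fix $k$ so large that this estimate applies and $g:=(c_0\epsilon^2\kappa^k)^{1/2}\ge3$.

Define a *stage* on $\mathbb R^n\oplus\mathbb R^d$, starting from the matrix $(a+\delta)I_n\oplus aI_d$. First use on $\mathbb R^n$ the schedule that Step 1 builds for $Z=Z_\epsilon$ and $\alpha=c_0\epsilon^2$. Then, during one further unit of time, add
$$\begin{bmatrix}\tau I&\epsilon C^T\\ \epsilon C&\tau I\end{bmatrix},$$
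where $C$ acts on the last summand and vanishes on its complement.

Keep this schedule fixed. Let $\Psi(Y)$ be the final state of the second block when the first block starts at $(Y;0)$ and the second at zero. The map $\Psi$ is linear on $\mathbb R^{d\times d}$, and $\Psi(Z_\epsilon)=gZ_\epsilon$. So its spectral radius is at least $3$.

*Step 3: realization by edge weights.* Apart from the added block matrix, the schedule on $\mathbb R^n$ has the form
$$(a+\delta)I+\sum_l2\beta_l(t)v_lv_l^T,$$
with unit vectors $v_l$ and nondecreasing step functions $\beta_l\ge0$. Apply Lemma 3, and let $E_0$ consist of the first $d$ columns of $E$.

Form $G=\lfloor N/M\rfloor$ groups of $M$ agents. Give every pair of agents the weight $a/N$, and add $\delta/M$ inside the first group. We use only states that have zero mean in every group and vanish on the leftover agents. All Laplacians below preserve these states, and the weights $a/N$ act on them as $aI$.

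In stage $j$, group $j$ is the sender and group $j+1$ is the receiver. Add $\sum_l\beta_l(t)\Gamma_l$ inside the sender. At the $s$th jump of $C$, increase the weight between receiver agent $i$ and sender agent $i'$ by
$$\frac{\tau_0}{M}-\epsilon\,(E_0C_sE^T)_{ii'}.\tag{9}$$
This is nonnegative by the row bound and the choice of $\epsilon$. Its row and column sums equal $\tau_0$. On our states, its Laplacian therefore acts as
$$\begin{bmatrix}\tau_0I&\epsilon EC_s^TE_0^T\\ \epsilon E_0C_sE^T&\tau_0I\end{bmatrix}.$$

Because $\sum_sC_s=0$, the increments (9) add up to the uniform weight $\delta/M$. Uniform weights carry no signal between zero-mean groups and act only as the translation $\delta I$. Thus the receiver ends the stage decoupled, with matrix $(a+\delta)I$, exactly as the sender began it.

If the sender starts at $E_0Y$, the receiver stays in the range of $E_0$. It ends at $E_0\Psi_\eta(Y)$ for a linear map $\Psi_\eta$ on $\mathbb R^{d\times d}$. For the solution $(X,Z)$ of the stage in Step 2, the pair $(EX,E_0Z)$ solves the graph equations up to a residual $O(\eta)\|Y\|_F$. Since $\|\Gamma_l\|\le2$, the coefficients are bounded independently of $M$ and $\eta$. Gronwall's inequality gives $\|\Psi_\eta-\Psi\|=O(\eta)$.

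Fix $\eta$, and hence $M$, so that $\Psi_\eta$ has spectral radius at least $2$. For some $Y$ with $\|Y\|_F=1$, the last group has norm at least $2^{G-1}$ after $G-1$ stages. Keep the weights constant from then on. That group evolves under $A_{a+\delta}$, so the next unit of time costs at least a constant times $4^{G}$. ∎

**Proof of Theorem 1.** For the upper bounds it suffices to treat step functions. Indeed, $L(\lfloor t/h\rfloor h)\to L(t)$ locally in $L^1$ as $h\to0$, so bounds on finite-horizon costs pass to the limit.

(a) Put
$$V=\langle W,\mu_{L,X}\rangle=\operatorname{tr}(XW_\infty X^T)+\int\operatorname{tr}\big(X^T(L+zI)^{-1}X\,\Sigma(dz)\big).$$
Between jumps, $\dot V\le-2\operatorname{tr}(XQX^T)$. At a jump every resolvent decreases, so $V$ does not increase. Hence $J\le V(0)$, and $W(\lambda)\le W(a)$ gives the second bound. Also $\frac d{dt}\|X\|_F^2\le2\|A\|\|X\|_F^2$, so
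$$\|X(t+1)\|_F^2\le e^{2\|A\|}\int_t^{t+1}\|X\|_F^2\,ds\to0.$$

(b) Choose $b\in(a,a_*)$. By Lemma 2, the restriction of $(A,F)$ to some invariant subspace has an amplifier above $b$. Agent states that start in this subspace remain there. Lemma 4, applied to the restriction, gives the lower bound.

For the upper bound, take $R$ from Lemma 1 and put $V=\langle R,\mu_{L,X}\rangle\ge\varepsilon\|X\|_F^2$. Between jumps, $\dot V\le-\varepsilon\|X\|_F^2$. A jump from $L$ to $L'$ multiplies $V$ by at most
$$1+\varepsilon^{-1}\sum_j\|R_j\|\operatorname{tr}D_j,\qquad D_j=(L-r_jI)^{-1}-(L'-r_jI)^{-1}\ge0.$$
For each $j$, the traces over all jumps sum to at most $N/(a-r_j)$. So the product of all the factors is at most $e^{cN}$ for a constant $c$. Dividing $V$ by the running product and integrating gives $\varepsilon\int_0^\infty\|X\|_F^2\,dt\le e^{cN}V(0)$.

(c) The matrix $A_{a_0}$ is not Hurwitz, because the Hurwitz matrices form an open set. Take $L\equiv a_0L_N$. ∎

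For single-input agents the exponential regime is empty, and one translation is enough.

**Theorem 2.** *Assume (2), and let $B$ have one column. For every $a>a_0$ there is a certificate on $[a,\infty)$ of the form $W_0+W_1/(\lambda+z)$. Hence $a_*=a_0$.*

**Proof.** First suppose that $(A,B)$ is controllable. Write $\det(sI-A_{a+\ell})=\phi(s)+\ell\psi(s)$. The polynomial $\psi$ has degree $d-1$ and leading coefficient $KB>0$.

By (4) and compactness, there is $\sigma>0$ such that all zeros of $\phi+\ell\psi$, $\ell\ge0$, have real part at most $-2\sigma$. Letting $\ell\to\infty$ gives the same for $\psi$. Put $\hat\phi(s)=\phi(s-\sigma)$ and $\hat\psi(s)=\psi(s-\sigma)$. Both are Hurwitz, and $\hat\phi/\hat\psi$ avoids $(-\infty,0]$ on the imaginary axis.

Write $\operatorname{Im}(\hat\phi\overline{\hat\psi})(i\omega)=\omega h(\omega^2)$. The polynomial $h$ has positive leading coefficient. Let $\omega_1^2,\dots,\omega_k^2$ be its positive zeros of odd multiplicity, and put $\omega_0=0$ and $\Omega(y)=\prod_{j=1}^k(y-\omega_j^2)$. Then $h/\Omega\ge0$ on $[0,\infty)$, and $\rho_j=(\hat\phi/\hat\psi)(i\omega_j)>0$.

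The conditions $g(i\omega_j)=\sqrt{\rho_j}f(i\omega_j)$, $0\le j\le k$, are $2k+1$ real linear equations for real polynomials $f,g$ of degree at most $k$. Take a nontrivial solution. Neither polynomial is zero, since the other would then have $2k+1$ zeros. Thus
$$\hat q(s)=\frac{f(s)f(-s)\hat\phi(s)-g(s)g(-s)\hat\psi(s)}{s\,\Omega(-s^2)}$$
is a polynomial of degree at most $d-1$. On the imaginary axis,
$$\operatorname{Re}(\hat q\overline{\hat\phi})=|g|^2h/\Omega\ge0,\qquad\operatorname{Re}(\hat q\overline{\hat\psi})=|f|^2h/\Omega\ge0,$$
and neither expression vanishes identically.

By the Poisson formula, $\hat q/\hat\phi$ and $\hat q/\hat\psi$ have positive real part in the right half-plane. The same formula gives $\operatorname{Re}(\hat q/\hat\phi)(\sigma+i\omega)\ge c/(1+\omega^2)$ with $c>0$. Positivity of $\operatorname{Re}(\hat q/\hat\phi)$ near infinity forces $\hat q$ to have degree $d-1$ and positive leading coefficient. Hence $q(s)=\hat q(s+\sigma)$ satisfies
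$$\operatorname{Re}(q\bar\phi)(i\omega)\ge c'(1+\omega^2)^{d-1},\qquad\operatorname{Re}(q\bar\psi)(i\omega)\ge c'(1+\omega^2)^{d-1}$$
for some $c'>0$.

Let $v(s)=(1,s,\dots,s^{d-1})^T$. Subtract a small multiple of $v^*v$ and apply spectral factorization. This gives real $G_0,G_1>0$ with $2\operatorname{Re}(q\bar\phi)=v^*G_0v$ and $2\operatorname{Re}(q\bar\psi)=v^*G_1v$ on the axis. The polynomial
$$q(s)\phi(t)+\phi(s)q(t)-v(s)^TG_0v(t)$$
vanishes for $t=-s$, so it equals $(s+t)v(s)^TH_0v(t)$ with $H_0$ symmetric. Define $H_1$ in the same way from $\psi$ and $G_1$.

In controllable canonical coordinates, $x=(y,\dots,y^{(d-1)})$ and $(\phi+\ell\psi)(d/dt)\,y=0$. The two identities then give
$$\frac d{dt}x^T(H_0+\ell H_1)x=-x^T(G_0+\ell G_1)x.$$
Stability implies $H_0+\ell H_1>0$ for all $\ell\ge0$, so $H_0>0$ and $H_1\ge0$. Choose $\theta>0$ with $H_0\ge\theta H_1$, and put $\ell=\lambda-a$. Then
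$$W(\lambda)=\frac{H_0+\ell H_1}{\ell+\theta}=H_1+\frac{H_0-\theta H_1}{\lambda-a+\theta}$$
has the required form. Its dissipation $(G_0+\ell G_1)/(\ell+\theta)$ is uniformly positive definite.

If $(A,B)$ is not controllable, apply this argument on the controllable subspace. On its orthogonal complement $F=0$, so by (4) the identity is a strict Lyapunov matrix for that diagonal block. Combine the blocks as in Step 3 of Lemma 2. ∎

**Corollary 1.** *If $B$ has one column and $a_0=0$, there are $C,k>0$ such that $\sup_N\mathcal J_N(a)\le Ca^{-k}$ for $0<a\le1$. Thus the normalized cost is polynomially bounded in $N$ on connected graphs whose initial edge weights are at least $1/2$.*

**Proof.** Take the infimum of $\operatorname{tr}W(a)$ over certificates of the form in Theorem 2. It is finite, and it is a semialgebraic function of $a$ by the Tarski–Seidenberg theorem. A semialgebraic function of $1/a$ is bounded by a power of $1/a$ near infinity [10]. Since $\mathcal J_N(a)$ is nonincreasing in $a$, the first claim follows. The stated graphs have $\lambda_2\ge N^{-2}$. ∎

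**Remark 1.** Theorem 1(a) covers the law $\dot w_{ik}=(x_k-x_i)^TK_w(x_k-x_i)$ of [1] for every $K_w\ge0$. When $\lambda_2(L(0))>a_*$, it proves the boundedness of the weights assumed there. It also bounds the integral term in the cost of [1] in advance.

**Remark 2.** The polynomial $q$ is a multiplier in the sense of [7, 8]. For Hurwitz segments of fixed degree, common strictly positive real numerators are known, including numerators of the same order [11, 12]. Their use for parameter-dependent Lyapunov functions appears in [13]. The construction is included because $\phi$ and $\psi$ have different degrees. The separation step in Lemma 2 follows the pattern of lossless S-procedures [14], with direct sums supplying convexity.

## 3. Leader-follower guaranteed-performance consensus

The graphs in Lemma 4 are dense and are found by a nonconstructive argument. This section gives explicit agents with exponential cost when the followers form a path.

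### 3.1. Problem description for leader-follower cases

A leader satisfies $\dot x_0=Ax_0$, and $n=N-1$ followers use (1). As in [1], the weights among followers are fixed, with Laplacian $L_f$. Only the weights from the leader increase, and they form a diagonal matrix $\Lambda(t)$.

The errors $x_i-x_0$ satisfy (5) with $L(t)=L_f+\Lambda(t)$. The cost $J_l$ of [1] is the cost $J$ of the followers, plus $\int_0^\infty(x_i-x_0)^TQ(x_i-x_0)\,dt$ for each neighbor $i$ of the leader. Hence $J_l\le3\int_0^\infty\operatorname{tr}(XQX^T)\,dt$.

### 3.2. Cost bounds for leader-follower cases

For an integer $m\ge0$ and $c,\eta>0$, consider the agent
$$\begin{aligned}\dot v_j&=v_{j-1}+u_j\quad(1\le j\le m),&v_0&:=\eta(z_2-y_1),\\ \dot y_1&=cz_1+u_{m+1},&\dot z_1&=-z_1+\eta v_m,\\ \dot y_2&=cv_m+u_{m+2},&\dot z_2&=-z_2+\eta y_2,\end{aligned}\tag{10}$$
with $K=B^T$. The signal $v_m$ passes through the same two filters in opposite orders, and their difference is fed back. The two routes cancel while the weights are constant.

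**Theorem 3.** *(a) Assume (2). If $W$ is a certificate on $[a,\infty)$ and $L(0)\ge aI$, then the followers converge to the leader and $J_l\le\frac32\operatorname{tr}\big(X(0)W(a)X(0)^T\big)$.*

*(b) The agent (10) has $a_0=0$. Given $a,\sigma>0$ and $Q>0$, put $b=a+3\sigma$ and*
$$\rho=\frac{3\sigma^2c\eta^2}{16\,b^{m+3}\sqrt{(m+3)b^{-2}+2}}.$$
*Let the followers form a path with weights $\sigma$, and let the leader weight of follower $k$ rise from $a$ to $a+\sigma$ at time $kT$. There are $T,c_1>0$, independent of $n$, such that $J_l\ge c_1\rho^{2n}$ for some initial error of norm one.*

**Proof.** The proof of Theorem 1(a) applies to every nondecreasing $L(t)\ge aI$. This gives (a).

For (b), regard each variable in (10) as a vector over the followers. Put
$$e=z_2-y_1,\qquad f=\eta y_2-cz_1+(L-I)y_1.$$
Between jumps, differentiation gives
$$\begin{gathered}\dot f=-Lf,\qquad\dot e=-e+f,\qquad\dot v_j=-Lv_j+v_{j-1},\\ \dot z_1=-z_1+\eta v_m,\qquad\dot y_1=-Ly_1+cz_1,\end{gathered}\tag{11}$$
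where $v_0=\eta e$. For $L=\lambda$, this is a triangular form of $A_\lambda$ with eigenvalues $-\lambda$ and $-1$. Hence $a_0=0$.

At time $kT$, the $k$th entry of $f$ increases by $\sigma(y_1)_k$, and the other variables in (11) are continuous. The off-diagonal entries of $-L$ are nonnegative, so the variables in (11) stay nonnegative if they start so. Start with $(y_1)_1=1$ and all other entries in (11) zero. In the original coordinates, this state has norm bounded independently of $n$.

The diagonal entries of $L$ are at most $b$, so $(y_1)_1(T)\ge e^{-bT}$. On $[kT,(k+1)T)$, discard all nonnegative terms except those along the route
$$f_k\to f_{k+1}\to e_{k+1}\to(v_1)_{k+1}\to\cdots\to(v_m)_{k+1}\to(z_1)_{k+1}\to(y_1)_{k+1}.$$
Scalar comparison gives
$$(y_1)_{k+1}\big((k+1)T\big)\ge H(T)\,(y_1)_k(kT),$$
where $H$ has Laplace transform
$$\hat H(s)=\frac{\sigma^2c\eta^2}{(s+b)^{m+3}(s+1)^2}.$$

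The function $H/\hat H(0)$ is the density of a sum of independent exponential variables, with variance $\varsigma^2=(m+3)b^{-2}+2$. By Chebyshev's inequality, an interval of length $4\varsigma$ carries mass at least $3/4$. So $H(T)\ge3\hat H(0)/(16\varsigma)=\rho$ for some $T>0$.

It follows that $(y_1)_n(nT)\ge e^{-bT}\rho^{n-1}$. Afterwards this entry decays at rate at most $b$. Follower $n$ is a neighbor of the leader, so the cost bound follows. ∎

**Corollary 2.** *For every $\varepsilon>0$ there are an agent and a design (2) with $a_0=0$ and $a_*\ge(1-\varepsilon)\gamma/2$.*

**Proof.** In (10), take $m\ge1$, $c=\eta\le2/5$ and $\gamma=2+5\eta$. Write $A=A'+\eta A''$, where $A'$ consists of the shift on the $v_j$ and of $-I$ on $(z_1,z_2)$. Then $A'+A'^T-\gamma BB^T\le-5\eta I$. The matrix $A''$ has six nonzero entries, each $\pm1$, so $2\|A''\|\le2\sqrt6<5$. Hence (2) holds with $P=I$ and a small $Q$.

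Given $0<a<1$, put $\sigma=(1-a)/4$. Then $b<1$, so $\rho>1$ for large $m$. Parts (a) and (b) of Theorem 3 together exclude a certificate on $[a,\infty)$, so $a_*\ge a$. Now take $a$ close to $1$ and $\eta$ small. ∎

**Remark 3.** For these agents every connected network with constant weights reaches consensus. Yet by Theorem 1 the worst leaderless cost is exponential whenever $0<a<(1-\varepsilon)\gamma/2$. So no Lyapunov function or other argument can lower $\gamma/2$ by a constant factor for all agents and all nondecreasing weights.

## 4. Examples

### 4.1. Example for leaderless cases

The first example of [1] has
$$A=\begin{bmatrix}0&1\\-100&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=\operatorname{diag}(1,2),\quad K=[k_1,k_2]=[3.9324,\ 2.1307].$$
For $0<a\le1$, put
$$W_0=\frac2a\begin{bmatrix}k_1+ak_2&0\\0&0\end{bmatrix},\qquad W_1=\frac2a\begin{bmatrix}100&a\\a&1\end{bmatrix},\qquad W=W_0+\frac{W_1}\lambda.$$
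For $\lambda\ge a$,
$$WA_\lambda+A_\lambda^TW=-\frac4a\operatorname{diag}\Big(ak_1+\frac{100a}\lambda,\ k_2-\frac a\lambda\Big)\le-2Q.$$
So for every initially connected graph and all nondecreasing weights, with $a=\min\{1,\lambda_2(L(0))\}$,
$$J\le x^T(0)\big(L_N\otimes W_0+L(0)^+\otimes W_1\big)x(0).$$
This bound uses only initial data.

### 4.2. Example for leader-follower cases

Take $m=0$, $\eta=1$ and $c=1024$ in (10). With the state $(y_1,y_2,z_1,z_2)$,
$$A=\begin{bmatrix}0&0&c&0\\-c&0&0&c\\-1&0&-1&1\\0&1&0&-1\end{bmatrix},\qquad B=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad\det(sI-A_\lambda)=(s+\lambda)^2(s+1)^2.$$
We have
$$x^T(A+A^T)x\le\big(c+2(c+1)^2\big)\|y\|^2-\tfrac12\|z\|^2.$$
So $P=I$, $\gamma=3c^2$ and $Q=I/6$ satisfy (2). They also satisfy the leader-follower inequality of [1], which has $3Q$ in place of $2Q$.

For $a=\sigma=1$, Theorem 3 gives $\rho=12/\sqrt{35}>2$. All weights start at $1$, each leader weight is raised once to $2$, and $J_l\ge c_14^{n}$.

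The same growth occurs without a leader, on a graph of maximum degree three. Join two copies of the path by rungs whose weights rise from $1/2$ to $1$, and give the copies opposite states. Each copy then obeys the same equations. Thus Corollary 1 fails for two inputs.

## 5. Conclusions

For the Riccati design of [1], the worst cost over nondecreasing weights is infinite, exponential in $N$, or bounded independently of $N$, according to the position of the initial connectivity relative to $a_0$ and $a_*$. For single-input agents, the requirement $\gamma/2$ can be lowered to the stability threshold for constant weights. For general agents it cannot be lowered by any constant factor.

Two questions remain open. One is the growth at the critical value $a=a_*>a_0$. The other is the exact threshold on graphs of bounded degree.
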